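\documentclass[a4paper,twoside,11pt,notitlepage]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the unimodular lattices with the largest secrecy function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We prove that an extremal even unimodular lattice whose dimension is divisible by $24$ has, at every point, the largest secrecy function among all unimodular lattices of its dimension, the odd ones included. The same holds for every $s$-extremal odd unimodular lattice of even minimum. This determines the best secrecy gain of a unimodular lattice in dimensions $32$, $36$, $38$--$44$, $46$, $47$, $48$ and $72$.
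\end{abstract}

\section{Introduction}
The secrecy function of an $n$-dimensional unimodular lattice $L$ is
\[
\Xi_L(y)=\frac{\Theta_{\mathbb{Z}^n}(yi)}{\Theta_L(yi)}\quad (y>0),\qquad\text{where}\quad \Theta_L(\tau)=\sum_{v\in L}e^{\pi i\|v\|^2\tau},
\]
and its supremum is the secrecy gain, introduced by Belfiore and Oggier \cite{BO} as a design criterion for wiretap codes. Belfiore and Sol\'e \cite{BS} conjectured that the supremum is reached at $y=1$. Ernvall-Hyt\"onen \cite{EH} confirmed this for the extremal even unimodular lattices of dimension at most $80$, by writing $1/\Xi_L$ as a polynomial in a variable that ranges over $(0,\frac14]$.

Here we fix $y$, vary the lattice, and ask whether one of these polynomials lies below all the others on the whole interval. Extremal even lattices are the obvious candidates, but in dimensions $16$, $32$ and $40$ they lose to odd lattices. Our main result is that this never happens in a dimension divisible by $24$. Let $F_m=1+O(e^{2\pi i(m+1)\tau})$ be the extremal modular form of weight $12m$. It is the theta series of every extremal even unimodular lattice of dimension $24m$.

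\begin{theorem}\label{main}
Let $m\geq1$, and let $L$ be a unimodular lattice of dimension $24m$, odd or even. Unless $L$ is even and extremal, we have $\Theta_L(yi)>F_m(yi)$ for all $y>0$. In particular, if $\Lambda$ is an extremal even unimodular lattice of dimension $24m$, then $\Xi_L(y)<\Xi_\Lambda(y)$ for all such $L$ and all $y>0$.
\end{theorem}

In the other dimensions the role of the extremal lattices is taken by Gaborit's $s$-extremal lattices of even minimum (Definition \ref{defs}), when these exist.

\begin{theorem}\label{second}
Let $\Lambda$ be an $s$-extremal odd unimodular lattice whose minimum is even, and let $L$ be a unimodular lattice of the same dimension with $\Theta_L\neq\Theta_\Lambda$. Then $\Xi_L(y)<\Xi_\Lambda(y)$ for all $y>0$.
\end{theorem}

Neither theorem assumes the conjecture of Belfiore and Sol\'e. The resulting best secrecy gains are listed in Section \ref{other}, together with consequences for Epstein zeta functions and heights.

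Lin and Oggier \cite{LO} found the best secrecy gains for $8<n\leq23$ from the classification of unimodular lattices. For $n=24$, Theorem \ref{main} is contained in the universal optimality of the Leech lattice \cite{CKMRV}. In higher dimensions, the closest result known to us is that of Ernvall-Hyt\"onen \cite[Corollary 2]{EH2}: an extremal even lattice beats the even lattices whose minimum is smaller by two (see \cite{EH3} for a continuation). Bollauf, Lin and Ytrehus \cite[Lemma 37]{BLY} give an upper bound for the secrecy gain of lattices that satisfy the conjecture and have $n\leq40$, and they point to earlier computations of this kind up to $n=168$. Coulangeon \cite{Cou} proved that certain extremal lattices are local minima of the height. In the opposite direction to ours, Shi, Dai and Sol\'e \cite{SDS} proved that $\Xi_\Lambda>1$ for extremal $\Lambda$, using shadows in the odd case.

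The difficulty in Theorem \ref{main} lies in the odd competitors. They can have far fewer vectors of norm $2m+2$ than an extremal lattice, so the theta series cannot be compared term by term. We express $\Theta_L(yi)$ through the short vectors of $L$ and of its shadow, and show that the weights can be given the right signs, except in dimension $48$, where a geometric argument completes the proof. The use of Lagrange inversion on a theta series and its shadow comes from the bounds for the minimum in \cite{MOS,CS,RS}. Residue formulas related to Lemma \ref{identity} appear in \cite{Rains} and \cite{DJ}.

\section{Preliminaries and Lemmas}
For the standard facts on theta functions we refer to \cite[Chapters 4 and 7]{SPLAG}. Put $q=e^{\pi i\tau}$ and $x=q^2$, and let $\sigma(i)$ be the sum of the divisors of $i$. We need the series
\[
\Phi=\prod_{j\geq1}(1-x^j)^{-24},\qquad \Delta=\frac{x}{\Phi}=\frac{\vartheta_2^8\vartheta_3^8\vartheta_4^8}{256},\qquad W=x\prod_{j\geq1}(1+x^j)^{24},
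\]
\[
z=\frac{\vartheta_2^4\vartheta_4^4}{\vartheta_3^8}=16q\prod_{j\geq1}(1+q^{2j-1})^{-24},\qquad \tilde z=-\frac{\vartheta_3^4\vartheta_4^4}{\vartheta_2^8}=-\frac1{256W}.
\]
They satisfy
\begin{equation}\label{level1}
E_4=\vartheta_3^8(1-z)=\vartheta_2^8(1-\tilde z),\qquad 256\Delta=\vartheta_3^{24}z^2=\vartheta_2^{24}\tilde z^2.
\end{equation}

The norm of $v$ is $\|v\|^2$, and the minimum $\min L$ is the least nonzero norm in $L$. The shadow $S(L)$ of a unimodular lattice $L$ consists of the vectors $w/2$, where $w\in L$ and $w\cdot v\equiv\|v\|^2\pmod2$ for all $v\in L$. It is a coset of $L$, it is symmetric about $0$, and its norms lie in $\frac n4+2\mathbb{Z}$. It equals $L$ if $L$ is even, and it does not contain $0$ if $L$ is odd. There is a polynomial $P_L$ of degree at most $n/8$ such that (see \cite{CS})
\begin{equation}\label{poly}
\Theta_L=\vartheta_3^nP_L(z),\qquad \Theta_{S(L)}=\vartheta_2^nP_L(\tilde z).
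\end{equation}

\begin{definition}\label{defs}
An even unimodular lattice of dimension $n$ is \emph{extremal} if its minimum is $2\lfloor n/24\rfloor+2$. An odd unimodular lattice $L$ of dimension $n$ is \emph{$s$-extremal} \cite{Gab} if the least norm in $S(L)$ is $\frac n4+2-2\min L$.
\end{definition}

From now on $y>0$ is fixed, and $z_0=z(yi)$, so that $\Xi_L(y)=1/P_L(z_0)$. By the key lemma of \cite{EH} we have $0<z_0\leq\frac14$, with $z_0=\frac14$ for $y=1$. Put
\[
T=256z_0\in(0,64],\qquad D=x\frac{d}{dx},\qquad M=\frac{DW}{W},\qquad K=\frac{W}{1+TW},\qquad G=\frac{DK}{K}=M(1-TK).
\]
Here $M=\sum M_ix^i$ has $M_0=1$, and for $i\geq1$ the coefficient $M_i$ is $24$ times the sum of the odd divisors of $i$. Explicitly,
\begin{equation}\label{MK}
\begin{aligned}
M&=1+24x+24x^2+96x^3+\cdots,\\
K&=x+(24-T)x^2+(300-48T+T^2)x^3+\cdots.
\end{aligned}
\end{equation}
All expansions below are formal. We write $[x^j]f$ for a coefficient of $f$, and $f\succeq g$ if $f-g$ has nonnegative coefficients in the variable under discussion.

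The first lemma is an interpolation formula with a free parameter $a$.

\begin{lemma}\label{identity}
Let $n\leq24m$ and $a\in\mathbb{R}$. Define
\[
g=q\frac{d}{dq}\Bigl(a\log z-\log\Bigl(1-\frac z{z_0}\Bigr)\Bigr),
\]
\[
\alpha_r=[q^{-r}]\,\vartheta_3^{24m-n}\Delta^{-m}g,\qquad \beta_r=[q^{-r}]\,\vartheta_2^{24m-n}\Delta^{-m}(G-aM).
\]
If $P$ is a polynomial, and $\vartheta_3^nP(z)=\sum N_rq^r$ and $\vartheta_2^nP(\tilde z)=\sum S_rq^r$, then
\[
\Bigl(\frac{16}{z_0}\Bigr)^{2m}P(z_0)=\sum_r\alpha_rN_r+\sum_r\beta_rS_r.
\]
\end{lemma}
\begin{proof}
The rational differential
\[
P(Z)\Bigl(\frac{16}Z\Bigr)^{2m}\Bigl(\frac{1}{z_0-Z}+\frac aZ\Bigr)dZ
\]
has no poles outside $z_0$, $0$ and $\infty$. Its residue at $z_0$ is $-(16/z_0)^{2m}P(z_0)$. At $0$ we substitute $Z=z$ and use the local parameter $q$. By \eqref{level1} the residue is the constant term of $P(z)\vartheta_3^{24m}\Delta^{-m}g$, which is $\sum\alpha_rN_r$. At $\infty$ we substitute $Z=\tilde z$ and use the local parameter $x$. Since $z_0-\tilde z=1/(256K)$, we have $dZ/(z_0-Z)=G\,dx/x$ and $dZ/Z=-M\,dx/x$. So the residue is the constant term of $P(\tilde z)\vartheta_2^{24m}\Delta^{-m}(G-aM)$, which is $\sum\beta_rS_r$. The three residues add up to zero.
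\end{proof}

The signs of the weights $\alpha_r$ are easy to find.

\begin{lemma}\label{alpha}
Let $0\leq a\leq1$ and $b=16/z_0\geq64$. Then
\[
g=a+(b-24a)q+(b^2-48b+24a)q^2+\cdots,
\]
and $[q^j]g>0$ for all $j\geq1$. Hence $\alpha_r>0$ for the integers $0\leq r<2m$, while $\alpha_{2m}=a$ and $\alpha_r=0$ for $r>2m$.
\end{lemma}
\begin{proof}
The first terms come from the product for $z$. Let
\[
\ell=\frac{\vartheta_2^4}{\vartheta_4^4}=16q\prod_{j\geq1}(1-q^{2j-1})^{-8}(1-q^{4j-2})^{-8}.
\]
All coefficients of $\ell/q$ are positive, and $q\frac d{dq}\log\ell\succeq0$. Jacobi's identity $\vartheta_3^4=\vartheta_2^4+\vartheta_4^4$ gives $z=\ell/(1+\ell)^2$. Thus $X=z/(1-4z)=\ell/(1-\ell)^2\succeq0$, and $E=-\log(1-(z_0^{-1}-4)X)\succeq0$. From $1-z/z_0=(1-4z)(1-(z_0^{-1}-4)X)$ we get
\begin{align*}
-\log(1-z/z_0)&=2\log\frac{1+\ell}{1-\ell}+E,\\
\log z-\log(1-z/z_0)&=\log\ell-2\log(1-\ell)+E.
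\end{align*}
This proves the positivity for $a=0$ and $a=1$, and $g$ is an affine function of $a$. The last claim follows because $\vartheta_3^{24m-n}\Phi^m\succeq1$.
\end{proof}

The weights $\beta_r$ are harder, since the expansion of $G$ in $x$ can have rapidly growing coefficients of both signs. We therefore change to the variable $t=\Delta=x-24x^2+252x^3-\cdots$. A prime denotes $d/dt$. Invariance of residues gives, for power series $f_1,f_2$ and $i\geq1$,
\begin{equation}\label{lagrange}
[x^i]\,\Phi^if_1\,Df_2=[t^{i-1}]\,f_1f_2'.
\end{equation}
For $f_1=1$ this is Lagrange's formula $i\,[t^i]f_2=[x^i]\,\Phi^iDf_2$.

\begin{lemma}\label{texp}
As power series in $t$:
\begin{enumerate}
\item[(i)] $(1-24t)x\succeq t$, and all coefficients of $x/t$ are positive;
\item[(ii)] $\Delta/W=1-48t-h$, where $h=\sum_{i\geq2}h_it^i=48t^2+6400t^3+\cdots$ and $h_{i+1}\geq32h_i$ for $i\geq2$;
\item[(iii)] the series $Y=x-6x^2$ satisfies $Y\succeq0$ and $(1-32t)Y\succeq t-14t^2$.
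\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $x=t\Phi(x)=t(1+24x+\cdots)$, since $\Phi$ has positive coefficients. For the other parts write $\Phi=e^{24x}\Psi$, where $\Psi=\exp(24\sum_{j\geq2}\sigma(j)x^j/j)\succeq1$ as a series in $x$. We use the inequality
\begin{equation}\label{ratio}
\frac{(24(d+1))^{l+1}}{(l+1)!}\geq24\Bigl(1+\frac1d\Bigr)^d\,\frac{(24d)^l}{l!}\qquad(d\geq1,\ l\geq0).
\end{equation}
It holds because $\frac{d+1}{l+1}(1+\frac1d)^l$, as a function of the integer $l$, is smallest at $l=d-1$ and $l=d$.

(ii) We have $V=\Delta/W=\Phi(x^2)/\Phi(x)^2$, and
\[
U=-\Phi(x^2)\frac{DV}V=48\,\Phi(x^2)\sum_{j\geq1}\frac{jx^j}{1-x^{2j}}=48(x+2x^2+28x^3+\cdots)
\]
has nonnegative coefficients in $x$. Lagrange's formula gives $-i\,[t^i]V=[x^i]\Phi^{i-2}U$, and the first three coefficients follow. For $i\geq3$ we have
\[
ih_i=\sum_{l=0}^i\frac{(24(i-2))^l}{l!}\,[x^{i-l}]\Psi^{i-2}U.
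\]
Compare the term $l$ of this sum with the term $l+1$ of the sum for $i+1$. By \eqref{ratio} we get $(i+1)h_{i+1}\geq48\,ih_i$, so $h_{i+1}\geq36h_i$. Also $h_3\geq32h_2$.

(iii) From $x=t+24t^2+900t^3+\cdots$ we get $Y=\sum Y_it^i=t+18t^2+612t^3+\cdots$. Lagrange's formula gives
\[
iY_i=[x^{i-1}](1-12x)\Phi^i=\sum_{l=0}^{i-1}\Bigl(1-\frac l{2i}\Bigr)\frac{(24i)^l}{l!}\,[x^{i-1-l}]\Psi^i\geq0.
\]
We compare terms as before, using \eqref{ratio} and $1-\frac{l+1}{2i+2}\geq\frac i{i+1}(1-\frac l{2i})$. This gives
\[
Y_{i+1}\geq24\Bigl(1+\frac1i\Bigr)^{i-2}Y_i\geq32Y_i\qquad(i\geq3).
\]
Finally, $Y_3\geq32Y_2$.
\end{proof}

\begin{lemma}\label{Kpos}
As a series in $t$, we have $K\succeq t-16t^2$. Moreover, $[x^{-s}]\Delta^{-m}G>0$ whenever $1\leq s\leq m$.
\end{lemma}
\begin{proof}
Put $\eta=T-48\leq16$. By Lemma \ref{texp}(ii), $K=t/(1+\eta t-h)$. If $\eta\leq0$, then $K/t\succeq1$. If $\eta>0$, put $H=\eta^2t^2+(1-\eta t)h\succeq0$. Then
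\[
\frac Kt=\frac{1-\eta t}{1-H}=1-\eta t+\frac{(1-\eta t)H}{1-H},\qquad (1-\eta t)H=\eta^2t^2-\eta^3t^3+(1-2\eta t)h+\eta^2t^2h.
\]
In the last series the coefficient of $t^3$ is $6400-96\eta-\eta^3\geq768$, and the others are nonnegative by Lemma \ref{texp}(ii). Thus $K/t\succeq1-16t$ in both cases.

Next, $tK'/K=(1-h+th')K/t$, and $1-h+th'\succeq1$. Together with Lemma \ref{texp}(i), this gives $x\,tK'/K\succeq(1-16t)x\succeq t+8tx$. So the coefficients of $x^stK'/K$ are positive from $t^s$ on. By \eqref{lagrange}, $[x^{-s}]\Delta^{-m}G$ is the coefficient of $t^m$ in this series.
\end{proof}

The comparison between odd and even lattices rests on the next lemma. For a given $m$ and $0\leq j\leq m$, put
\[
A_j=[x^j]\,\Phi^mM>0,\qquad \kappa_j=\frac{[x^j]\,\Phi^mMK}{A_j}.
\]

\begin{lemma}\label{monotone}
If $m\geq4$, then $0=\kappa_0<\kappa_1<\cdots<\kappa_m$.
\end{lemma}
\begin{proof}
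We first study the coefficients of $\Phi^mDK$, then the analogue of $\kappa_j$ without the factor $M$, and finally $\kappa_j$ itself.

\emph{Step 1.} Let $R_j=[x^j]\Phi^mDK$, so that $R_0=0$ and $R_1=1$. We claim that
\begin{equation}\label{R}
R_m\geq0,\qquad R_j\geq6R_{j-1}\quad(1\leq j\leq m-1).
\end{equation}
By \eqref{lagrange}, $R_j=[t^{m-1}]x^{m-j}K'$, and by Lemma \ref{Kpos}, $K'\succeq1-32t$. This gives $R_m\geq0$. For $s=m-j\geq1$, Lemma \ref{texp}(iii) gives
\[
R_j-6R_{j-1}=[t^{m-1}]\,x^{s-1}YK'\geq[t^{m-1}]\,x^{s-1}(t-14t^2).
\]
For $s=1$ the right side vanishes, because $m\geq4$. For $s\geq2$ it is nonnegative by Lemma \ref{texp}(i).

\emph{Step 2.} Write $k=24m$, $\Phi^m=\sum p_jx^j$ and $\lambda_j=p_j^{-1}[x^j]\Phi^mK$. Since $D\Phi^m=k\Phi^m\sum_{i\geq1}\sigma(i)x^i$, for $1\leq j\leq m$ we have
\begin{equation}\label{growth}
jp_j=k\sum_{i=1}^j\sigma(i)p_{j-i},\qquad p_j\geq24p_{j-1},\qquad A_j\geq\frac kjA_{j-1}.
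\end{equation}
The last inequality follows from $D(\Phi^mM)\succeq kx\Phi^mM$. Applying $D$ to $\Phi^mK$ gives
\begin{equation}\label{rec}
R_j=k\sum_{i=1}^j\sigma(i)p_{j-i}(\lambda_j-\lambda_{j-i}).
\end{equation}
In terms of $\varepsilon_j=kp_{j-1}(\lambda_j-\lambda_{j-1})$ this reads
\[
R_j=\sum_{l=0}^{j-1}\gamma_{j,l}\,\varepsilon_{j-l},\qquad \gamma_{j,l}=\sum_{i=l+1}^j\sigma(i)\frac{p_{j-i}}{p_{j-l-1}}.
\]
From $\sigma(i)\leq3\cdot2^{i-2}$ and \eqref{growth} we get $1\leq\gamma_{j,l}\leq\frac{18}{11}2^l$. We now show by induction that
\begin{equation}\label{eps}
\tfrac19R_j\leq\varepsilon_j\leq R_j\qquad(1\leq j\leq m-1).
\end{equation}
If this holds for the indices below $j$, then \eqref{R} gives
\[
0\leq\sum_{l\geq1}\gamma_{j,l}\,\varepsilon_{j-l}\leq\frac{18}{11}R_j\sum_{l\geq1}3^{-l}=\frac9{11}R_j.
\]
Hence $\frac2{11}R_j\leq\gamma_{j,0}\varepsilon_j\leq R_j$, and \eqref{eps} follows.

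\emph{Step 3.} Clearly $\kappa_0=0<1/A_1=\kappa_1$. Fix $2\leq j\leq m$, and put $u_i=p_{j-i}(\lambda_{j-1}-\lambda_{j-i})$ for $0\leq i\leq j$. Then $u_1=0$, and $u_2=\varepsilon_{j-1}/k\geq R_{j-1}/(9k)>0$. For $i\geq2$, the estimates \eqref{R}, \eqref{growth} and \eqref{eps} give
\begin{equation}\label{tail}
0\leq u_i=\frac1k\sum_{l=1}^{i-1}\frac{p_{j-i}}{p_{j-l-1}}\,\varepsilon_{j-l}\leq\frac{R_{j-1}}k\sum_{l=1}^{i-1}24^{l+1-i}6^{1-l}\leq12\cdot6^{2-i}u_2.
\end{equation}
Let $\rho=A_j/A_{j-1}\geq k/j\geq24$ and $M_{-1}=0$. Since $\sum_{i=0}^j(M_i-\rho M_{i-1})p_{j-i}=0$, we have
\[
A_j(\kappa_j-\kappa_{j-1})=\sum_{i=0}^j(M_i-\rho M_{i-1})p_{j-i}\lambda_{j-i}=-u_0+\sum_{i=2}^j(\rho M_{i-1}-M_i)u_i.
\]
By \eqref{growth} and \eqref{rec}, $R_j=-ju_0+k\sum_{i=2}^j\sigma(i)u_i$. Eliminating $u_0$ gives
\[
A_j(\kappa_j-\kappa_{j-1})=\frac{R_j}j+\sum_{i=2}^j\Bigl(\rho M_{i-1}-M_i-\frac kj\sigma(i)\Bigr)u_i.
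\]
As $24\leq M_i\leq24\sigma(i)$ for $i\geq1$, the coefficient of $u_i$ is at least $\rho(24-2\sigma(i))\geq\rho(24-3\cdot2^{i-1})$. This is $18\rho$ for $i=2$, and it is nonnegative for $i=3,4$. Using $R_j\geq0$ and \eqref{tail}, we conclude that
\[
A_j(\kappa_j-\kappa_{j-1})\geq\rho u_2\Bigl(18-72\sum_{i\geq5}3^{2-i}\Bigr)=14\rho u_2>0.\qedhere
\]
\end{proof}

\section{Proof of the main theorem}
Let $n=24m$. Let $N_r$ and $S_r$ be the numbers of vectors of norm $r$ in $L$ and in $S(L)$. In Lemma \ref{identity} we write $a=1-Tc$, where $c$ is still to be chosen. Then $G-aM=TM(c-K)$, so
\begin{equation}\label{beta}
\beta_{2s}=TA_{m-s}(c-\kappa_{m-s})\qquad(0\leq s\leq m),
\end{equation}
and $\beta_r=0$ for all other $r\geq0$.

The form $F_m$ is a polynomial in $E_4$ and $\Delta$. By \eqref{level1} there is a polynomial $P$ with $F_m=\vartheta_3^nP(z)=\vartheta_2^nP(\tilde z)$, and Lemma \ref{identity} gives $(16/z_0)^{2m}P(z_0)=\alpha_0+\beta_0$. Subtracting this from the formula for $P_L$, we obtain
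\begin{equation}\label{diff}
\Bigl(\frac{16}{z_0}\Bigr)^{2m}\frac{\Theta_L(yi)-F_m(yi)}{\vartheta_3(yi)^n}=\sum_{r=1}^{2m}\alpha_rN_r+\sum_{s=1}^m\beta_{2s}S_{2s}-(1-S_0)\beta_0.
\end{equation}
Here $S_0=1$ if $L$ is even, and $S_0=0$ if $L$ is odd.

We begin with the three smallest dimensions, which Lemma \ref{monotone} does not cover. From \eqref{MK} we find the following values.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
\text{dimension}&A_0,\dots,A_m&\kappa_0,\dots,\kappa_m\\ \hline
24&1,\ 48&0,\ \frac1{48}\\
48&1,\ 72,\ 2400&0,\ \frac1{72},\ \frac{96-T}{2400}\\
72&1,\ 96,\ 4452,\ 136704&0,\ \frac1{96},\ \frac{120-T}{4452},\ \frac{7056-144T+T^2}{136704}
\end{array}
\]
In dimension $24$ the sequence $\kappa_j$ increases. In dimension $72$ we have $\kappa_2\geq\frac{56}{4452}>\kappa_1$. We also have $\kappa_3>\kappa_2$, because $136704<31\cdot4452$ and
\[
7056-144T+T^2-31(120-T)=T^2-113T+3336
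\]
has negative discriminant. Together with Lemma \ref{monotone}, this shows that
\begin{equation}\label{chain}
0=\kappa_0<\cdots<\kappa_{m-1}\quad\text{for all }m,\qquad \kappa_{m-1}<\kappa_m\quad\text{for }m\neq2.
\end{equation}

Now choose $c=\kappa_{m-1}$. Then $a\leq1$, and by Lemma \ref{Kpos}
\[
a=1-T\kappa_{m-1}=\frac{[x^{-1}]\Delta^{-m}G}{A_{m-1}}>0.
\]
So $\alpha_1,\dots,\alpha_{2m}$ are positive by Lemma \ref{alpha}, and $\beta_2,\beta_4,\dots,\beta_{2m}$ are nonnegative by \eqref{beta} and \eqref{chain}. If $L$ is even and not extremal, then $N_r>0$ for some $1\leq r\leq2m$, and \eqref{diff} is positive. If $L$ is odd and $m\neq2$, then $\beta_0<0$, and \eqref{diff} is again positive.

We are left with the odd lattices of dimension $48$. Here $\kappa_2<\kappa_1$ when $T$ is close to $64$, so we must allow a negative weight. Choose $c=\frac1{78}$. Then $\frac7{39}\leq a\leq1$, and
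\[
\beta_4>0,\qquad \beta_2=-\frac T{13},\qquad \beta_0=T\Bigl(\frac{400}{13}-96+T\Bigr)\leq-\frac{16T}{13}.
\]
By Lemma \ref{alpha} we have $\alpha_4=a$, $\alpha_3=b-24a\geq40$, $\alpha_2\geq b^2-48b\geq1024$ and $\alpha_1\geq48\alpha_3$. Write $S_2=2\nu$. The right side of \eqref{diff} is at least
\begin{equation}\label{48}
40(N_1+N_2+N_3)+\frac7{39}N_4-\frac{2T}{13}(\nu-8).
\end{equation}
This is positive if $\nu<8$, so assume that $\nu\geq8$.

Let $v_1,\dots,v_\mu$ be a maximal set of pairwise orthogonal vectors of norm $2$ in $S(L)$. The vectors $\pm v_i\pm v_j$ with $i<j$ lie in $L$, so
\[
N_4\geq2\mu(\mu-1).
\]
Let $v$ be one of the other $2(\nu-\mu)$ vectors of norm $2$ in $S(L)$, that is, $v\neq\pm v_i$ for all $i$. By maximality, there is $v'\in\{\pm v_1,\dots,\pm v_\mu\}$ with $v\cdot v'>0$. Then $w=v-v'\in L$ has norm $r\in\{1,2,3\}$, and $w\cdot v'=-r/2$. By Bessel's inequality, a given $w$ satisfies the last equation for at most $8/r\leq8$ choices of $v'$. Therefore
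\[
2(\nu-\mu)\leq8(N_1+N_2+N_3).
\]
Since $T\leq64$ and $\frac{128}{13}<10$, the quantity \eqref{48} is at least
\[
10(\nu-\mu)+\frac{14}{39}\mu(\mu-1)-\frac{128}{13}(\nu-8)\geq\frac{14\mu^2-398\mu+3072}{39}.
\]
The numerator has negative discriminant, so it is positive. This completes the proof of Theorem \ref{main}.\qed

\section{The other dimensions}\label{other}
For $n<24m$ the choice $a=0$ already gives nonnegative weights. Let $P_{n,m}$ be the unique polynomial of degree less than $2m$ such that $\vartheta_3^nP_{n,m}(z)=1+O(q^{2m})$.

\begin{theorem}\label{general}
Let $n<24m$, let $L$ be a unimodular lattice of dimension $n$, and let $y>0$. Then
\[
\Xi_L(y)^{-1}\geq P_{n,m}(z(yi)).
\]
Equality holds if and only if $\min L\geq2m$ and $S(L)$ has no vector of norm at most $\frac n4-4m$.
\end{theorem}
\begin{proof}
Take $a=0$ in Lemma \ref{identity}. Then $\alpha_r>0$ for the integers $0\leq r<2m$, and $\alpha_r=0$ for $r\geq2m$. Write $\vartheta_2^{24m-n}=q^{6m-n/4}\sum_{i\geq0}d_ix^i$, where $d_0>0$ and $d_i\geq0$. For $r\in\frac n4+2\mathbb{Z}$, the number $s=\frac12(r+6m-\frac n4)$ is an integer, and
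\[
\beta_r=\sum_{i\geq0}d_i\,[x^{-s-i}]\Delta^{-m}G.
\]
If $r>\frac n4-4m$, then $s>m$ and $\beta_r=0$. If $0\leq r\leq\frac n4-4m$, then $1\leq s\leq m$ because $n<24m$, and $\beta_r>0$ by Lemma \ref{Kpos}. Hence $(16/z_0)^{2m}P_L(z_0)\geq\alpha_0$, with equality exactly in the stated case.

All exponents in $\vartheta_2^nP_{n,m}(\tilde z)$ are at least $\frac n4-2(2m-1)$. So Lemma \ref{identity} also gives $(16/z_0)^{2m}P_{n,m}(z_0)=\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Let $\min\Lambda=2m$. Gaborit \cite{Gab} proved that an $s$-extremal lattice of even minimum has dimension $n<12\min\Lambda$, so Theorem \ref{general} applies. The least norm in $S(\Lambda)$ is $\frac n4-4m+2$, so $\Lambda$ attains the bound for every $y$. The condition for equality does not depend on $y$. Thus a lattice $L$ that attains the bound for one $y$ attains it for all $y$, and then $\Theta_L=\Theta_\Lambda$.
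\end{proof}

There are $s$-extremal lattices of minimum $4$ in dimensions $32$, $36$, $38$--$44$, $46$ and $47$; see \cite[Table 8]{Har}. For them $P_\Lambda$ equals
\[
P_{n,2}(Z)=1-\frac n8Z+\frac{n(n-23)}{128}Z^2-\frac{n(n^2-69n+1208)}{3072}Z^3.
\]
This polynomial decreases on $[0,\frac14]$, because $n^2-69n+1208>0$ and $\frac{n-23}{256}<\frac18$. So their secrecy gain is $1/P_{n,2}(\frac14)$. Extremal even lattices exist in dimensions $48$ \cite{SPLAG} and $72$ \cite{Nebe}, and their secrecy gains are known from \cite{BS,EH}. Theorems \ref{main} and \ref{second} now give the following.

\begin{corollary}
In each dimension below, the table gives the largest secrecy gain of a unimodular lattice.
\[
\begin{array}{c|c||c|c}
\text{dimension}&\text{secrecy gain}&\text{dimension}&\text{secrecy gain}\\ \hline
32&256/35&43&32768/1851\\
36&4096/409&44&4096/213\\
38&16384/1393&46&16384/721\\
39&32768/2569&47&32768/1325\\
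40&512/37&48&524288/19467\\
41&16384/1091&72&134217728/685881\\
42&16384/1005&&
\end{array}
\]
\end{corollary}

Since our inequalities hold for every $y$, they can also be integrated. Let $\zeta_L(s)$ be the meromorphic continuation of $\sum_{v\in L\setminus\{0\}}\|v\|^{-2s}$. Up to an additive constant, $\zeta_L'(0)$ is the height of the flat torus $\mathbb{R}^n/L$ when $L$ is unimodular.

\begin{corollary}
Let $\Lambda$ be an extremal even unimodular lattice of dimension divisible by $24$, or an $s$-extremal odd unimodular lattice of even minimum. Let $L$ be a unimodular lattice of the same dimension with $\Theta_L\neq\Theta_\Lambda$. Then the entire function $\zeta_L(s)-\zeta_\Lambda(s)$ is positive for all $s>0$, and $\mathbb{R}^n/L$ has larger height than $\mathbb{R}^n/\Lambda$.
\end{corollary}
\begin{proof}
The difference $\Theta_L(yi)-\Theta_\Lambda(yi)$ is positive. It decays exponentially in $y$ as $y\to\infty$, and by Poisson summation exponentially in $1/y$ as $y\to0$. Hence, for all $s$,
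\[
\zeta_L(s)-\zeta_\Lambda(s)=\frac{\pi^s}{\Gamma(s)}\int_0^\infty\bigl(\Theta_L(yi)-\Theta_\Lambda(yi)\bigr)y^{s-1}\,dy.
\]
The right side is positive for $s>0$, and so is its derivative at $s=0$.
\end{proof}

Neither hypothesis on $\Lambda$ can simply be dropped. The extremal even lattices of dimensions $32$ and $40$ have secrecy gains $256/36$ and $4096/297$, which are smaller than the values in the table. The odd Leech lattice is $s$-extremal of minimum $3$, and it loses to the Leech lattice by Theorem \ref{main}. In a dimension that contains no lattice of either kind, Theorems \ref{main} and \ref{general} still give bounds, but they do not identify the best lattice.

\end{document}
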